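# Bayesian Optimization of Rough Gaussian Objectives via Local Scales: A Dichotomy in the Depth of Dyadic Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization is often run with a Matérn kernel that is smoother than the objective, in the hope that an estimated scale parameter will absorb the mismatch. We study the resulting simple regret of expected improvement. The objective is observed without noise on $[0,1]^d$, and near its maximizer it is a modulated Matérn field of smoothness $s<1$. The kernel has smoothness $\nu>s$, and each cell of an adaptively refined dyadic partition carries its own Gaussian process and scale estimate.

If the depth is bounded and a fixed fraction of the budget $N$ goes to an initial grid, then with probability tending to one the regret under maximum likelihood is at least $N^{-\theta-o(1)}$, where $\theta=s(\nu+d/2)/(d(\nu-s))$. This includes the classical algorithm with a single scale. If the depth is unbounded and new points keep a small distance from old ones, the regret almost surely decays faster than every power of $N$. For Bull's unnormalized scale estimate and $d\ge2$, the distance constraint is unnecessary. If in addition the smoothness is $s$ throughout the domain, the two rates are, in probability, exactly $N^{-s/d+o(1)}$ and $\exp(-N^{2s/(2s+d)+o(1)})$. The algorithm does not use $s$.

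**Key words.** Bayesian optimization, expected improvement, smoothness misspecification, scale estimation, recursive partitioning

## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) to the available evaluations and sampling where an acquisition function is largest. In the method of Jones et al. [14], the acquisition function is the expected improvement (EI) and the scale of the kernel is fitted by maximum likelihood (ML). The smoothness of the kernel is usually fixed beforehand and need not match that of the objective.

On a quasi-uniform design, scale estimation repairs much of this mismatch, because the estimate grows when the objective is rough [15, 16]. Dondjio and Karvonen [10] build on this in their inhomogeneous Bayesian optimization (IBO), which partitions the domain and estimates a scale in each part. Their experiments suggest that partitioning helps. Their theory assumes quasi-uniform points in each part and leaves open whether partitioning improves the regret of the sequential algorithm.

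An efficient optimizer, however, does not produce quasi-uniform points. Where the points have spacing $h$, an objective of smoothness $s$ is predicted with an error of order $h^s$, while a kernel of smoothness $\nu$ and scale $\sigma$ reports an uncertainty of order $\sigma h^\nu$. The appropriate scale, $h^{s-\nu}$, therefore depends on the local resolution. Once the points concentrate near the maximizer, even a stationary objective needs many different scales. This article shows that the effect is strong enough to separate polynomial from superpolynomial convergence.

### 1.1. Related Work

Bull [7] proved polynomial rates for EI when the objective lies in the reproducing kernel Hilbert space (RKHS) of the kernel, and Vazquez and Petit [21] sharpened them for a fixed prior. Bull also showed that EI with the ML scale can fail on specially constructed smooth functions, and proposed omitting the division by the sample size. For objectives rougher than the kernel, Wynne et al. [24] obtained polynomial rates by confining the search to points of large posterior variance. Wang [22] analyzed upper confidence bound sampling with ML estimates under noise, assuming that the smoothness is known.

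Partitioned GP models include treed GPs [12] and their use in BO [2]. Tran-The et al. [20] run EI with independent GPs on an adaptive cover by cubes, for noisy objectives in the RKHS. Local estimation of regularity constants goes back at least to Sergeyev [19], and minimum-distance constraints to Regis and Shoemaker [18].

Superpolynomial rates are known for other algorithms. They hold for optimistic tree search under deterministic conditions on the near-optimal sets [4, 17], and for methods designed for Brownian motion [8, 13]. Grill et al. [13] reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations by using the law of the process. Our upper bounds follow this literature in counting near-optimal cells. We are not aware of an earlier polynomial lower bound for EI with an estimated scale on rough sample paths, or of a superpolynomial upper bound for EI with a kernel that is too smooth.

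### 1.2. Methodology and Contributions

Section 3 defines a dyadic version of IBO with maximum depth $D$. Each cell uses only its own observations, as in the theory of [10]. A cell is bisected once its observations fill it to a prescribed resolution. This rule replaces the median splits and scale-ratio test of [10], which we do not analyze. For $D=0$ the method is classical EI with an estimated scale.

Section 4 treats objectives $f=\mu+wg$, where $g$ is a Matérn field of smoothness $s<\min(1,\nu)$. When $\mu$ and $w>0$ are Lipschitz, Theorems 4.9 and 4.11 give the following simple regret after $N$ evaluations, in probability.

| Scale estimate | $D<\infty$ | $D=\infty$ |
|---|---|---|
| Maximum likelihood | between $N^{-\theta-o(1)}$ and $N^{-s/d+o(1)}$, with $\theta=\frac{s(\nu+d/2)}{d(\nu-s)}$ | at most $\exp(-\log^aN)$ for every $a$ |
| Bull's, when $d>2s$ | $N^{-s/d+o(1)}$ | $\exp(-N^{2s/(2s+d)+o(1)})$ |

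The bounded-depth column assumes an initial grid of size proportional to $N$. The ML entry for $D=\infty$ assumes a minimum-distance constraint. The two assumptions can be imposed together, and then $D$ is the only difference between the columns. The theorems also allow the objective to be rougher away from its maximizer.

The lower bound rests on three facts. No sequential method can come very close to the maximum without placing many points in one small cube. Such a cluster makes the scale estimate large. A large scale then sends EI back to global exploration.

## 2. Bayesian Optimization

We maximize a continuous function $f$ on $\mathcal X=[0,1]^d$ from exact evaluations at $x_1,x_2,\dots$. The simple regret is
$$\mathrm{Reg}_N=\max_{\mathcal X}f-\max_{t\le N}f(x_t).$$
Distances are taken in the maximum norm, and cubes are closed and axis-parallel. We write $\|u\|_B=\sup_B|u|$ and $\omega_B=\max_Bf-\min_Bf$. The fill distance of $X\subset B$ is $\max_{x\in B}\operatorname{dist}(x,X)$. A set is $q$-separated if its points are at least $q$ apart. Positive constants $c$ and $C$ may change from line to line.

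### 2.1. Gaussian Process Regression

Let $k$ be the isotropic Matérn kernel with smoothness $\nu$, a fixed length-scale and $k(x,x)=1$. Its RKHS $\mathcal H$ is norm-equivalent to the Sobolev space $H^\alpha(\mathbb R^d)$ with $\alpha=\nu+d/2$. The prior mean is zero.

For a finite set $X$ with kernel matrix $\mathbf K_X$, let $m_X$ be the posterior mean, let $P_X$ be the posterior standard deviation at unit scale, and put $R_X^2=f(X)^\top\mathbf K_X^{-1}f(X)$. We use the standard identities [23]
$$R_X=\|m_X\|_{\mathcal H}=\min\{\|u\|_{\mathcal H}:u|_X=f|_X\},\qquad P_X(x)=\max\{u(x):\|u\|_{\mathcal H}\le1,\ u|_X=0\},\tag{2.1}$$
and the Schur complement formula
$$R_{X\cup\{x\}}^2=R_X^2+\frac{(f(x)-m_X(x))^2}{P_X(x)^2},\qquad x\notin X.\tag{2.2}$$
For a fixed $p\ge0$, the scale estimate is
$$\hat\sigma_X^2=|X|^{p-1}R_X^2 .$$
The ML estimate has $p=0$, and Bull's estimate has $p=1$.

### 2.2. Acquisition Function

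Let $\Psi(a,v)=\mathbb E(a+v\xi)_+$, where $\xi$ is standard normal. If $f^+$ is the best value observed anywhere in $\mathcal X$, the expected improvement is
$$\mathbf{EI}_X(x)=\Psi\big(m_X(x)-f^+,\ \hat\sigma_XP_X(x)\big).$$
The function $\Psi$ is nondecreasing in both arguments and positively homogeneous. With $\tau(z)=\Psi(-z,1)$,
$$\Psi(a,v)\le a_++v,\qquad ce^{-z^2}\le\tau(z)\le e^{-z^2/2}\quad(z\ge0).\tag{2.3}$$

## 3. Inhomogeneous Bayesian Optimization

A dyadic cube of level $j$ has side $2^{-j}$. Let $\Pi$ be the polynomials of degree at most $\lfloor\alpha\rfloor$. By Markov's inequality there is $K_*\ge2$ such that every $\pi\in\Pi$ has Lipschitz constant at most $K_*\|\pi\|_B/(2b)$ on every cube $B$ of side $b$. Fix $K_0\ge16K_*$ and set
$$K_j=K_0\,2^{\sqrt{\log(j+1)}},\qquad h_j=2^{-j}/K_j .$$
Then $K_j=j^{o(1)}$, $K_j$ outgrows every power of $\log j$, and $h_{j-1}\le4h_j$.

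**Algorithm 3.1 (Dyadic IBO).** The inputs are a depth $D\in\{0,1,\dots,\infty\}$, an exponent $p\ge0$, an exclusion parameter $\chi\in[0,1]$ and an integer $G\ge K_0$.

1. Evaluate $f$ at the centers of the $G^d$ congruent subcubes of $\mathcal X$. The only leaf is $\mathcal X$, and these points are its data.
2. While some leaf $A$ of level $j<D$ has data $X_A$ with fill distance at most $h_j$, replace it by its $2^d$ children $A'$, with $X_{A'}=X_A\cap A'$.
3. Maximize $\mathbf{EI}_{X_A}(x)$ over all leaves $A$ and points $x\in A$. In a leaf of level $j<D$, only points with $\operatorname{dist}(x,X_A)\ge\chi h_j$ are admissible.
4. Evaluate $f$ at the selected point, add it to the data of the selected leaf, and return to step 2.

Ties are broken by a fixed measurable rule. All evaluations count toward the budget. For $\chi=0$ the maximization is unconstrained.

If $X$ has fill distance at most $h$ in $A$, and $B\subset A$ is a cube of side at least $2h$, then $X\cap B$ has fill distance at most $2h$ in $B$. Hence in step 3 every leaf of level $j<D$ satisfies
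$$h_j<\max_{x\in A}\operatorname{dist}(x,X_A)\le8h_j\qquad\text{and}\qquad h_j<1/G.\tag{3.1}$$
The last inequality holds because otherwise the initial grid would already fill $A$.

## 4. Regret Theory for Inhomogeneous Bayesian Optimization

We first collect estimates for the kernel and for the objective near its maximizer. We then treat bounded and unbounded depth in turn. The following assumption is in force throughout.

**Assumption 4.1.** The objective is $f=\mu+wg$, where:

1. *Roughness:* $g$ is a centered Gaussian field on $\mathbb R^d$ with a Matérn covariance of smoothness $s\in(0,\min(1,\nu))$ and arbitrary length-scale.
2. *Global regularity:* $\mu$ and $w$ are deterministic, have no common zero, and are Hölder continuous on $\mathcal X$ with every exponent below some $s_0\in(0,s]$.
3. *Local regularity:* on a dyadic cube $U\subset\mathcal X$ we have $w>0$, and $\mu$ and $w$ are Hölder continuous there with some exponent $s'\in(s,1]$.

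Our results hold on the event
$$\Omega_U=\Big\{\max_Uf>\sup_{\mathcal X\setminus U}f\Big\}.$$
If $U=\mathcal X$, this event is certain and one may take $s_0=s$. The *gap* is $\Delta(x)=\max_Uf-f(x)$, and $\Delta_A=\min_A\Delta$. We call $p$ *conservative* if $p\ge1$ and $pd>2s$. Bull's choice $p=1$ is conservative whenever $d\ge2$, and $p=2$ always is.

### 4.1. Kernel Estimates for Arbitrary Designs

Let $[u]_{s,B}$ be the $s$-Hölder seminorm on $B$, and let $|u|_{\alpha,B}$ be the Sobolev–Slobodeckij seminorm of order $\alpha$. For $u\in\mathcal H$ and cubes $B$ with disjoint interiors,
$$\|u\|_{\mathbb R^d}+[u]_{s,\mathbb R^d}\le C\|u\|_{\mathcal H},\qquad\sum_B|u|_{\alpha,B}^2\le C\|u\|_{\mathcal H}^2.\tag{4.1}$$
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$.

**Lemma 4.2.** *Let $q,b\in(0,1]$, let $B$ be a cube of side $b$, and let $u\in\mathcal H$.*

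*(a) For $q$-separated points $y_i$, we have $\|\sum_ia_i\psi((\cdot-y_i)/q)\|_{\mathcal H}^2\le Cq^{-2\nu}\sum_ia_i^2$. Consequently $P_X(x)\ge c\operatorname{dist}(x,X)^\nu$ on $\mathcal X$, and every $q$-separated $X\subset\mathcal X$ satisfies*
$$R_X\le C\big(\|f\|_{\mathcal X}+|X|^{1/2}q^{-\nu}\omega_X\big).$$

*(b) The $L^2(B)$-projection $\pi_Bu$ of $u$ onto $\Pi$ satisfies*
$$\|u-\pi_Bu\|_B+b^s[u-\pi_Bu]_{s,B}\le Cb^\nu|u|_{\alpha,B}.$$

*(c) If $X\subset B$ has fill distance at most $b/K_*$, then $\|\pi\|_B\le2\|\pi\|_X$ for $\pi\in\Pi$, and for every $a\in\mathbb R$,*
$$\|u-a\|_B+b^s[u]_{s,B}\le C\big(\|u-a\|_X+b^\nu|u|_{\alpha,B}\big).$$

*Proof.* In (a) the supports have bounded overlap, so the squared $H^n$ norm is at most $Cq^{d-2n}\sum a_i^2$ for each integer $n\ge0$. Interpolation gives the case $n=\alpha$. The consequences follow from (2.1), using one bump for $P_X$, and a function constant on $\mathcal X$ plus bumps for $R_X$.

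Part (b) is the Bramble–Hilbert lemma of integer or fractional order [11], combined with the Sobolev embedding on the unit cube and scaling.

In (c), the definition of $K_*$ gives $\|\pi\|_B\le\|\pi\|_X+\frac12\|\pi\|_B$. Apply this to $\pi_Bu-a$, and use (b) and Markov's inequality. ∎

The next lemma bounds the posterior variance inside a cluster. It needs no separation or general-position hypothesis. The comparison of determinants is familiar from the theory of greedy bases [9].

**Lemma 4.3.** *For every $\eta>0$ there are $M_0$ and $r_0>0$ with the following property. Let $y_1,y_2,\dots$ be distinct points, let $Y_i=\{y_1,\dots,y_i\}$, and let $q_i=\operatorname{dist}(y_i,Y_{i-1})$. For every cube $B$ of side $r\le r_0$, all but at most $M_0$ of the indices with $y_i\in B$ satisfy*
$$q_i\le r\qquad\text{and}\qquad P_{Y_{i-1}}(y_i)\le q_i^s\,r^{\nu-s-\eta}.$$

*Proof.* After the first point in $B$, each $y_i\in B$ has $q_i\le r$ and a nearest predecessor $y_i'$ in the concentric cube $3B$. Suppose that $M$ such indices violate the second inequality. For these, define the functionals
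$$\ell_i(u)=(r/q_i)^s\big(u(y_i)-u(y_i')\big).$$
The distance in $\mathcal H^*$ from $\ell_i$ to the span of the evaluations on $Y_{i-1}$ is $(r/q_i)^sP_{Y_{i-1}}(y_i)>r^{\nu-\eta}$. This span contains the earlier functionals. By Gram–Schmidt, the product of the singular values of the map $u\mapsto(\ell_i(u))_i\in\mathbb R^M$ exceeds $r^{(\nu-\eta)M}$.

By (4.1), this map has norm at most $C\sqrt M$. By Lemma 4.2(b), it is within $C\sqrt M r^\nu$ of $u\mapsto(\ell_i(\pi_{3B}u))_i$, which has rank at most $\dim\Pi$. The product is therefore at most $C_Mr^{\nu(M-\dim\Pi)}$. For $M>\nu\dim\Pi/\eta$ and small $r$, this is a contradiction. ∎

### 4.2. The Objective near Its Maximizer

A design is *sequential* if each $x_t$ is a measurable function of $g(x_1),\dots,g(x_{t-1})$. Conditioning on these values then follows the usual formulas for fixed points. Let $q_t$ be the distance from $x_t$ to all earlier points. Lemma 4.2(a), applied to the covariance of $g$, gives
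$$\text{given the past, }f(x_t)\text{ is Gaussian with standard deviation at least }cq_t^s\text{ if }x_t\in U.\tag{4.2}$$
The same argument and Assumption 4.1(2) show that almost surely no observed value is zero. Thus all scale estimates are positive, and Algorithm 3.1 never selects a point already in the data of the selected leaf.

We separate coarse and fine scales by Bauerschmidt's finite range decomposition [5].

**Lemma 4.4.** *For $b\in(0,\frac12)$, the field $g$ has the law of a sum $\bar g+\tilde g$ of independent stationary Gaussian fields such that $\mathbb E|\nabla\bar g|^2\le Cb^{2s-2}$ and the covariance of $\tilde g$ vanishes at distances greater than $b$. Put $\bar f=\mu+w\bar g$ and $\tilde f=w\tilde g$. The event $\mathcal E_b$ on which*
$$\|\tilde f\|_{\mathcal X}\le b^s\log\tfrac1b,\qquad|\bar f(x)-\bar f(y)|\le b^s\Big(\frac{|x-y|}b\Big)^{s'}\log\tfrac1b\quad(x,y\in U,\ |x-y|\le2b)$$
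*has probability at least $1-Cb$.*

*Proof.* Choose an even Schwartz function $\varphi\ge0$, not identically zero, of exponential type one. For some $\zeta>0$, the spectral density of $g$ is a multiple of
$$(\zeta^2+\|z\|_2^2)^{-s-d/2}=c\int_0^\infty t^{2s+d-1}\varphi\Big(t\sqrt{\zeta^2+\|z\|_2^2}\Big)\,dt .$$
Assign $t<b$ to $\tilde g$ and $t\ge b$ to $\bar g$. By the Paley–Wiener theorem, the integrand is the Fourier transform of a function supported in the ball of radius $t$.

Integration in $z$ gives $\operatorname{Var}\tilde g\le Cb^{2s}$, and variance at most $Cb^{2(s-n)}$ for derivatives of $\bar g$ of order $n=1,2$. The increments of $\tilde g$ have variance at most $C|x-y|^{2s}$. Apply the Dudley and Borell–TIS inequalities [1] to $b^{-s}\tilde g$, $b^{1-s}\nabla\bar g$ and $\bar g$ on each of $O(b^{-d})$ cubes of side $b$. For any fixed $c>0$, all three are bounded by $c\log(1/b)$ on $\mathcal X$ outside an event of probability $O(b)$. Assumption 4.1 gives the claim. ∎

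Taking $b=2^{-j}$ and using the Borel–Cantelli lemma, we find that almost surely
$$\omega_A\le3j\,2^{-js}\quad\text{for all dyadic }A\subset U\text{ of sufficiently large level }j.\tag{4.3}$$

Let $n_j(\lambda)$ be the number of level-$j$ cubes $A\subset U$ with $\Delta_A\le\lambda2^{-js}$. Passing to ancestors inside $U$ gives
$$n_j(\lambda)\le2^{ld}\,n_{j-l}(2^{-ls}\lambda).\tag{4.4}$$
The next proof adapts the winner-gap argument from isolation lemmas [6].

**Lemma 4.5.**

*(a) $\mathbb E\,n_j(1/j)\le C$. For every $a>0$ there is $a'$ such that $\mathbb P(n_j(j^a)>j^{a'})\le Cj^{-2}$.*

*(b) Almost surely, $\sum_{j\ge3}j^{-1-\eta}n_j(1/\log j)<\infty$ for every $\eta>0$.*

*(c) Almost surely on $\Omega_U$, the function $f$ has a unique maximizer $x^\dagger$, and it belongs to only one dyadic cube of each level.*

*Proof.* Divide the level-$j$ cubes in $U$ into $2^d$ classes by the parities of their indices, and fix one class. For a cube $A$ in it with center $y_A$, put $\psi_A=\psi(2^j(\cdot-y_A))$. This function equals one on $A$ and vanishes on the other cubes of the class.

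By Lemma 4.2(a) for smoothness $s$ and Aronszajn's inclusion theorem [3], the covariance of $g$ dominates $c^22^{-2js}\sum_A\psi_A\otimes\psi_A$. We may therefore write
$$g=W+c\,2^{-js}\sum_A\xi_A\psi_A,$$
where the $\xi_A$ are standard normal and independent of each other and of $W$. Given $W$, the number $\max_Af$ depends only on $\xi_A$ and increases in it at rate at least $c2^{-js}$.

Let $t_A$ be the value of $\xi_A$ at which $\max_Af$ equals the maximum over the other cubes of the class. It is independent of $\xi_A$, and the events $\{\xi_A>t_A\}$ are disjoint. If $\Delta_A\le\lambda2^{-js}$, then $\xi_A\ge t_A-C\lambda$. For $\lambda\le1$, shifting the normal density by $C\lambda$ shows that $\mathbb P(t-C\lambda\le\xi\le1/\lambda)\le C'\mathbb P(\xi>t)$ for all $t$. Summing over $A$,
$$\mathbb E\,\#\{A:\Delta_A\le\lambda2^{-js},\ \xi_A\le1/\lambda\}\le C.\tag{4.5}$$

(a) Take $\lambda=1/j$ and note that $2^{jd}\,\mathbb P(\xi>j)\le C$. The second claim follows from (4.4) with $2^{ls}\asymp j^{a+1}$ and Markov's inequality.

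(b) Let $\mathcal C$ consist of the cubes of the class whose gap for the function $\mu+wW$ is at most $j^22^{-js}$. This family is independent of the $\xi_A$. If $j$ is large and all $|\xi_A|\le j$, it contains every cube of the class with $\Delta_A\le2^{-js}$, and $|\mathcal C|\le n_j(j^3)$.

By (a) and a union bound over $\mathcal C$, the probability that one of these cubes has $\xi_A>\log j$ is $O(j^{-2})$. Together with (4.5), this shows that $Z_j=n_j(1/\log j)$ satisfies $\mathbb E\min(Z_j,j^2)\le C$ and $\mathbb P(Z_j>j^2)\le Cj^{-2}$. The claim follows from the Borel–Cantelli lemma.

(c) Two distinct maximizers over $U$ would lie in cubes $A,A'$ of a common level with $\psi_A=0$ on $A'$. Conditioning on everything except $\xi_A$ shows that $\max_Af\ne\max_{A'}f$ almost surely. So the maximizer $x^\dagger$ over $U$ is unique.

Let $F$ be a hyperplane through the interior of $U$, normal to a coordinate vector $v$, and put $\beta=\mathbb P(x^\dagger\in F)$. The function $f_a=\mu+w\,g(\cdot-av)$ has the law of $f$. It satisfies $f_a(x+av)=f(x)+O(a^{s'})$ whenever $x$ and $x+av$ lie in $U$, and its maximizer over $U$ tends to $x^\dagger$ as $a\to0$. On $\{x^\dagger\in F\}$, the point $x^\dagger+av$ therefore has gap $O(a^{s'})$ for $f_a$.

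Take $a=2i\,2^{-j}$ for $i=1,\dots,M$. The hyperplanes $F+av$ meet disjoint families of level-$j$ cubes, and $a^{s'}=o(2^{-js}/j)$. Hence $M\beta\le\liminf_j\mathbb E\,n_j(1/j)\le C$ for every $M$, so $\beta=0$. Finally, on $\Omega_U$ the maximizer lies on no face of $U$ that borders $\mathcal X\setminus U$. ∎

We now show that every sufficiently dense design in a near-optimal cube detects the roughness of $f$.

**Lemma 4.6.** *Almost surely, for every $a\ge1$ and all large $j$, each level-$j$ cube $A\subset U$ with $\Delta_A\le j^a2^{-js}$ satisfies $\omega_A\le2^{-js}\log j$. Moreover, every finite $X\subset A$ with fill distance at most $8h_j$ satisfies*
$$R_X\,h_j^\nu\ge K_j^{d/2-s}\,2^{-js}(\log j)^{-C}.$$

*Proof.* Let $E_A(u)=\min_{\pi\in\Pi}\|u-\pi\|_A$. Call $u$ *$\vartheta$-irregular* on $A$ if its oscillation there exceeds $\vartheta2^{-js}\log j$, or if $E_A(u)<2^{-js}/(\vartheta\log^2j)$.

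*A fixed cube.* We claim that $f$ is $\frac12$-irregular on a fixed $A\subset U$ with probability at most $Ce^{-c\log^2j}$. For the oscillation, this follows from the Dudley and Borell–TIS inequalities.

For $E_A(f)$, put $M=\lceil\log^2j\rceil$. Place equally spaced points along an edge of $A$, in $M$ consecutive blocks of $\lfloor\alpha\rfloor+2$. The finite difference of order $\lfloor\alpha\rfloor+1$ on each block is at most $CE_A(f)$ in absolute value. Given all preceding values, the last value in a block has standard deviation at least $c(2^{-j}/M)^s$, by (4.2). For large $j$ the probability is thus at most $(CM^s/\log^2j)^M\le2^{-M}$.

*Near-optimal cubes.* Apply Lemma 4.4 with $b=j^{a_1}2^{-j}$ and $a_1=2/(s'-s)$. On $\mathcal E_b$, the oscillation of $\bar f$ on each level-$j$ cube in $U$ is at most $2^{-js}/j$. Therefore $\tilde f$ is $\frac34$-irregular on a fixed cube with probability at most $Ce^{-c\log^2j}$. Also, on $\mathcal E_b$, it is $\frac34$-irregular wherever $f$ is $1$-irregular.

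Put $a_2=a+a_1+2$, and let $\mathcal C$ consist of the cubes whose gap for $\bar f$ is at most $j^{a_2}2^{-js}$. This family is independent of $\tilde f$. On $\mathcal E_b$ it contains every cube in the statement and has at most $n_j(j^{a_2+1})$ members. Lemma 4.5(a), a union bound and the Borel–Cantelli lemma show that eventually every cube in the statement satisfies
$$\omega_A\le2^{-js}\log j,\qquad E_A(f)\ge2^{-js}/\log^2j.\tag{4.6}$$

*The norm.* Choose dyadic lengths $h'\in[16h_j,32h_j)$ and $b'$ with $1\le b'/(h'\log^{4/s}j)<2$. For large $j$, the dyadic subcubes of $A$ with these sides have levels in $[j,2j]$, and (4.6) applies to them with $a+1$ in place of $a$. Each subcube of side $h'$ meets $X$.

Let $B$ be a subcube of side $b'$, and let $\pi$ attain $E=E_B(m_X)$. Then $|f-\pi|\le E$ on $X\cap B$. By Lemma 4.2(c), the Lipschitz constant of $\pi$ on $B$ is at most $C(E+\omega_B)/b'$. Hence
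$$\frac{b'^s}{\log^2(2j)}\le\|f-\pi\|_B\le E+h'^s\log(2j)+C\frac{h'}{b'}\big(E+b'^s\log(2j)\big).$$
Since $(h'/b')^s\le\log^{-4}j$, we get $E\ge cb'^s/\log^2j$. Summing over $B$ with Lemma 4.2(b) and (4.1) gives
$$R_X^2\ge c\,(2^{-j}/b')^d\,b'^{\,2(s-\nu)}\log^{-4}j .$$
The claim follows because $b'/h_j$ is at most a power of $\log j$. ∎

**Corollary 4.7.** *Almost surely on $\Omega_U$, for every $\eta>0$ there is $C$ such that, for all $J,\lambda\ge3$, at most*
$$C(J\lambda)^\eta\big(J\lambda^{d/s}+\lambda^{d/s_0}\big)$$
*dyadic cubes $A\subset\mathcal X$ of levels $j\le J$ satisfy $\Delta_A\le\lambda(\omega_A+2^{-js})$.*

*Proof.* Apart from the ancestors of $U$, cubes not contained in $U$ have $\Delta_A\ge c$. For each $a<s_0$ they also have $\omega_A\le C2^{-ja}$. The condition then forces $2^j\le C\lambda^{1/a}$, which gives the second term.

Let $A\subset U$. If $j\le\lambda^\eta$, then (4.3) gives $\omega_A\le C\lambda^\eta2^{-js}$. Otherwise (4.3) gives $\Delta_A\le Cj^{1+1/\eta}2^{-js}$, and Lemma 4.6 gives $\omega_A\le C2^{-js}\log J$. In both cases $\Delta_A\le\lambda'2^{-js}$ with $\lambda'=C\lambda^{1+\eta}\log J$.

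Use (4.4) with the least $l$ for which $2^{ls}\ge\lambda'\log J$. By Lemma 4.5(b), there are at most $C2^{ld}J^{1+\eta}$ such cubes. Since $\eta$ is arbitrary, the result follows. ∎

The last lemma of this subsection applies to every sequential method, including one that knows the law of $f$.

**Lemma 4.8 (Small regret requires a cluster).** *Fix $\eta>0$ and $M\in\mathbb N$. As $r\to0$, uniformly over sequential designs and over $N$, the following event has probability tending to zero: $\Omega_U$ holds, $\mathrm{Reg}_N\le r^{s+\eta}$, and no cube of side $r$ contains $M$ distinct points among $x_1,\dots,x_N$ with gap at most $r^s$.*

*Proof.* Let $T$ be the first index with $\Delta(x_T)\le\epsilon$. We first show that for each $\beta>0$, uniformly over designs,
$$\mathbb P\big(\Omega_U,\ T<\infty,\ \Delta(x_T)\le\epsilon^{1+3\beta}\big)\to0\qquad(\epsilon\to0).\tag{4.7}$$
Define $a<b$ by $b^s=\epsilon^{1+\beta}$ and $a^s=\epsilon^{1+2\beta}$, and apply Lemma 4.4. Discarding an event of vanishing probability that does not depend on the design, assume that $\mathcal E_b$ holds and that the $2b$-neighborhood of $\{\Delta\le\epsilon\}$ in $\mathcal X$ lies in $U$. Then $\|\tilde f\|_{\mathcal X}\le\epsilon/10$, and $f$ varies by at most $\epsilon/2$ between points of $U$ within distance $2b$.

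Let $\bar T$ be the first index with $\bar f(x_t)\ge\max_U\bar f-\epsilon/2$. On the event in (4.7) we have $\bar T=T$, $x_T\in U$ and $q_T>2b$.

Condition on $\bar g$. The design is then sequential for $\tilde g$. The events $\{\bar T=t,\ x_t\in U,\ q_t>2b\}$ are disjoint, and the one with index $t$ is determined by the first $t-1$ observations. On it, the finite range property shows that $\tilde g$ has its unconditional law within distance $a$ of $x_t$.

Choose a signed coordinate vector $v$ with $x_t+av\in U$. The event in (4.7) requires $f(x_t+uav)-f(x_t)\le\epsilon^{1+3\beta}=o(a^s)$ for all $u\in[0,1]$. On $\mathcal E_b$, the variations of $\bar f$ and $w$ along this segment contribute a deterministic $o(a^s)$. The probability in (4.7) is therefore at most
$$\mathbb P\Big(\max_{0\le u\le1}a^{-s}\big(\tilde g(uav)-\tilde g(0)\big)\le o(1)\Big)+o(1).$$

The variogram of $g$ at lag $ua$ is asymptotic to $c(ua)^{2s}$, and that of $\bar g$ is $O(a^2b^{2s-2})=o(a^{2s})$. Hence the finite-dimensional distributions of the process above converge to those of a multiple of fractional Brownian motion. By the law of the iterated logarithm, the limit is almost surely positive at some rational $u\in[0,1]$. This proves (4.7).

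Now fix $M'$, put $\epsilon_i=r^{s+i\eta/(M'+1)}$, and choose $j$ with $r/2<2^{-j}\le r$. By (4.7), we may assume for each $i\le M'$ that the first point with gap at most $\epsilon_i$ has gap greater than $\epsilon_{i+1}$. If $\mathrm{Reg}_N\le r^{s+\eta}$, this gives $M'$ distinct points. For small $r$ we have $\epsilon_1\le2^{-js}/j$, so they lie in the cubes counted by $n_j(1/j)$. By Lemma 4.5(a), one cube contains $M$ of them outside an event of probability at most $CM/M'+o(1)$. Let $M'\to\infty$. ∎

### 4.3. Regret under Bounded Depth

**Theorem 4.9.** *Suppose that Assumption 4.1 holds. Run Algorithm 3.1 with $D<\infty$, any $p\ge0$, any $\chi$, and $\varepsilon N\le G^d\le N$ for a fixed $\varepsilon>0$. Put*
$$\theta=\frac sd\quad\text{if }p\text{ is conservative},\qquad\theta=\frac sd\cdot\frac{\nu+(1-p)d/2}{\nu-s}\quad\text{otherwise}.$$
*Then for every $\eta>0$, as $N\to\infty$,*
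$$\mathbb P\big(\Omega_U\cap\{\mathrm{Reg}_N\notin[N^{-\theta-\eta},\,N^{-s/d+\eta}]\}\big)\to0 .$$

*Proof.* The upper bound on the regret follows from the initial grid and (4.3).

For large $N$, the leaves are the cubes of level $D$ from the start, and no point is excluded. By Lemma 4.5(c), it suffices to fix a leaf $A$ whose interior meets $U$, and to work on the part of $\Omega_U$ where $x^\dagger$ lies in $A$ and in no other leaf. Write $m,P,R,\hat\sigma$ for the quantities computed from the current $X_A$. Put
$$h=N^{-1/d},\qquad S=\hat\sigma h^\nu,\qquad Y=N^{\nu/d+(1-p)/2}.$$
Since $|X_A|\asymp N$ throughout the run, $S\asymp R/Y$.

Fix $\kappa>\theta/s\ge1/d$ and let $r=N^{-\kappa}$. For all sufficiently small $\eta>0$,
$$r^{\nu-2\eta}\le\min(h^\nu,1/Y),\qquad\text{and also}\quad r^{\nu-s-3\eta}\le1/Y\quad\text{if }p\text{ is not conservative}.\tag{4.8}$$
Call step $t$ *tight* if it selects $A$ and a point $x_t\in U$ with $0<q_t\le r$ and $P(x_t)\le q_t^sr^{\nu-s-\eta}$. Tightness is determined before $f(x_t)$ is observed. We show that the number of tight steps is bounded with probability tending to one.

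*Step 1: a large scale makes exploration attractive.* Tile $A$ by $\asymp N$ congruent cubes of side $\asymp h$, large enough that the initial grid satisfies the hypothesis of Lemma 4.2(c) in each. By (4.1) and averaging, some tile $B$ satisfies both
$$|m|_{\alpha,B}^2\le CR^2/N\le C\hat\sigma^2\qquad\text{and}\qquad|X_A\cap B|\le C.$$
This tile contains a point $x$ with $\operatorname{dist}(x,X_A)\ge ch$. Lemma 4.2 gives $\hat\sigma P(x)\ge cS$ and $|m(x)|\le C(\|f\|_{\mathcal X}+S)$. Thus
$$\max_A\mathbf{EI}_{X_A}\ge cS\qquad\text{whenever }S\ge\|f\|_{\mathcal X}.\tag{4.9}$$

*Step 2: the scale becomes large.* Suppose that $p$ is not conservative, and let $T$ be the first tight step, if there is one. By (4.2), $|f(x_T)-m(x_T)|\ge q_T^sr^\eta$ outside an event of probability $Cr^\eta$. By (2.2) and (4.8), after this step $R\ge r^{s-\nu+2\eta}\ge Yr^{-\eta}$.

If $p$ is conservative, let $T=G^d$. Add the grid points of $A$ one at a time, starting with those whose indices are all even. After these, $P\le Ch^\nu$ on $A$ by Lemma 4.2(c). At least $cN$ of the remaining points lie in $U$. By (2.2) and (4.2), each raises $R^2$ by at least $ch^{2(s-\nu)}$ with conditional probability at least $\frac12$. Hence $S\ge cN^{p/2-s/d}$ with probability tending to one.

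Since $R$ is nondecreasing, in both cases we may assume that $S\ge N^c$ at all times after $T$. We may also assume that $\|f\|_{\mathcal X}\le\log N$.

*Step 3: afterwards the norm grows at most polynomially.* By (4.9) and (2.3), every point $x$ selected for $A$ after $T$ satisfies
$$cS\le(m(x)-f^+)_++\hat\sigma P(x).\tag{4.10}$$
By (2.1) and (4.1), the right-hand side is at most $C(R+\hat\sigma)\operatorname{dist}(x,X_A)^s$. Since $R+\hat\sigma\le N^CS$, we get $\operatorname{dist}(x,X_A)\ge q$ with $q=N^{-C}$.

Let $R_T$ be the norm just after time $T$. Correct the posterior mean of that time by bumps of width $q$ at the later points. The result interpolates all the data in $X_A$. By Lemma 4.2(a), until the end of the run,
$$R\le R_T+C\sqrt N\,q^{-\nu}\big(R_T+\|f\|_{\mathcal X}\big)\le N^{C_1}R_T,$$
where $C_1$ is deterministic.

*Step 4: each later tight step multiplies the norm.* At a tight step, $P(x_t)\le r^{\nu-\eta}$, so $\hat\sigma P(x_t)\le Sr^\eta$ by (4.8). After time $T$, (4.10) therefore forces $m(x_t)-f(x_t)\ge cS$. By (2.2) and (4.8), the new norm is at least
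$$cS\,r^{\eta-\nu}\ge cR\,r^{-\eta}=cR\,N^{\kappa\eta}.$$
Together with Step 3, this bounds the total number of tight steps by a deterministic constant $M_1$.

*Step 5: conclusion.* Suppose that $\mathrm{Reg}_N\le r^{s+\eta}$. Outside an event of vanishing probability, Lemma 4.8 provides a cube $B$ of side $r$ containing $M_0+M_1+2$ distinct evaluated points of gap at most $r^s$.

The set $\{\Delta\le r^s\}$ shrinks to $x^\dagger$. We may thus assume that $3B\cap\mathcal X$ lies in $U$ and meets no leaf other than $A$, so every evaluation in $3B$ belongs to $X_A$. At most one point of $B$ is an initial point. Lemma 4.3, applied to the points of $X_A$ in order, now gives more than $M_1$ tight steps. This is a contradiction.

Hence the event $\Omega_U\cap\{\mathrm{Reg}_N\le N^{-\kappa(s+\eta)}\}$ has probability tending to zero. Let $\kappa\downarrow\theta/s$ and $\eta\downarrow0$. ∎

The initial grid alone achieves the exponent $s/d$. For conservative $p$, the subsequent EI steps do not improve it. For maximum likelihood, $\theta\to s/d$ as $\nu\to\infty$, so the possible gain over grid search disappears as the kernel becomes smoother.

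### 4.4. Regret under Unbounded Depth

Let $D=\infty$. For a leaf $A$ of level $j$, let $\delta_A$ be the largest EI among its admissible points, and put
$$S_A=\hat\sigma_{X_A}h_j^\nu,\qquad V_A=\omega_A+R_{X_A}h_j^\nu+S_A,\qquad\Gamma_A=f^+-\max_{X_A}f .$$

**Lemma 4.10.** *Every leaf satisfies*
$$cS_A\,\tau\big(C(\Gamma_A+V_A)/S_A\big)\le\delta_A\le\Psi(CV_A-\Gamma_A,\ CV_A).\tag{4.11}$$
*If $p\ge1$ and $\omega_A\le\lambda(S_A+\Gamma_A)$, then every point attaining $\delta_A$ is at distance at least $c_\lambda h_j$ from $X_A$.*

*Proof.* For $x\in A$, let $y$ be a nearest point of $X_A$ and put $\rho=(|x-y|/h_j)^s\le8$. Apply Lemma 4.2(c) on a subcube of $A$ of side $16K_*h_j$ containing both points. With (2.1) and (3.1), this gives
$$|m_{X_A}(x)-f(y)|\le C\rho V_A,\qquad P_{X_A}(x)\le C\rho h_j^\nu .$$
Hence $\mathbf{EI}_{X_A}(x)\le\Psi(C\rho V_A-\Gamma_A,\,C\rho S_A)$, which proves the upper bound. For the lower bound, take $x$ with $|x-y|>h_j$. It is admissible, and $P_{X_A}(x)\ge ch_j^\nu$.

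For the last claim put $z=\Gamma_A/S_A$. Since $p\ge1$, we have $V_A\le(\lambda+2)(1+z)S_A$. Therefore
$$\delta_A/S_A\ge c\,\tau(C_\lambda(1+z)),\qquad\mathbf{EI}_{X_A}(x)/S_A\le\Psi\big(C_\lambda\rho(1+z)-z,\ C\rho\big).$$
If $z\le1$, the last expression is $O_\lambda(\rho)$. If $z>1$ and $\rho\le1/(4C_\lambda)$, it is at most $C\rho\,\tau(z/(2C\rho))$. In both cases it is smaller than $\delta_A/S_A$ once $\rho$ is below a constant depending on $\lambda$. ∎

**Theorem 4.11.** *Suppose that Assumption 4.1 holds. Run Algorithm 3.1 with $D=\infty$ and any $G=G(N)\ge K_0$ such that $G^d\le N/2$. Put*
$$\gamma_*=\frac{2s}{2s+d},\qquad\gamma=\min\Big(\gamma_*,\frac{2s_0}d\Big).$$

*(a) Let $p\ge0$ and $\chi>0$. Almost surely on $\Omega_U$, for every $a>0$, $\mathrm{Reg}_N\le\exp(-\log^aN)$ for all large $N$.*

*(b) Let $p$ be conservative and $\chi\in[0,1]$. Almost surely on $\Omega_U$, for every $\eta>0$, $\mathrm{Reg}_N\le\exp(-N^{\gamma-\eta})$ for all large $N$.*

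*(c) Under the conditions of (b), $\mathbb P\big(\Omega_U\cap\{\mathrm{Reg}_N\le\exp(-N^{\gamma_*+\eta})\}\big)\to0$ for every $\eta>0$.*

*Proof.* Fix a path in $\Omega_U$ on which the almost sure statements above hold. Constants may depend on this path, but not on $G$ or on time. Let $\mathrm{Reg}$ be the current regret and $\delta=\max_A\delta_A$. Let $A^\dagger$ be the leaf containing $x^\dagger$, and let $j^\dagger$ be its level. Both $\mathrm{Reg}$ and $\Gamma_{A^\dagger}$ are at most $\omega_{A^\dagger}$.

By (3.1), cubes below a given level occur as leaves for only finitely many $G$. The norm $R_{X_A}$ of a leaf is positive and nondecreasing. It is therefore bounded away from zero over all leaves below any given level, uniformly in $G$.

*Step 1: the optimal leaf, for conservative $p$.* By (3.1), $|X_A|\ge cK_j^d$. Since $pd>2s$, Lemma 4.6 shows that leaves $A\subset U$ of large level satisfy
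$$S_A\ge2^{-js}\log j\ge\omega_A\qquad\text{whenever }\Delta_A\le j^22^{-js}.\tag{4.12}$$
At the remaining levels $S_A\ge c$. Since $V_A\le\omega_A+2S_A$, applying (4.11) to $A^\dagger$ gives
$$\delta\ge c\max\big(\mathrm{Reg},\,2^{-j^\dagger s}\big).\tag{4.13}$$

*Step 2: separation.* We claim that a point selected in a leaf of level $j$ is at distance at least $ch_j$ from the data of that leaf. For $\chi>0$ this is imposed.

For conservative $p$, suppose that the selected leaf has $\omega_A>S_A+\Gamma_A$. Then (4.11) and (4.13) give $\mathrm{Reg}\le C\omega_A$, so
$$\Delta_A\le\mathrm{Reg}+\Gamma_A\le C\omega_A.$$
At large levels this forces $A\subset U$ and, by (4.3), $\Delta_A\le j^22^{-js}$. This contradicts (4.12). At the remaining levels $\omega_A\le\lambda S_A$ for a single $\lambda$. Lemma 4.10 proves the claim.

Since $h_j$ decreases and $1/G>h_j$, the data of every leaf are $ch_j$-separated. Lemma 4.2(a) and the Hölder continuity of $f$ give
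$$|X_A|\le CK_j^d,\qquad V_A\le CK_j^C(\omega_A+2^{-js})\le C2^{-cj}.\tag{4.14}$$

*Step 3: EI controls the regret.* Let $L$ be large. While $\mathrm{Reg}>e^{-L}$, we claim that $\delta\ge\mathrm{Reg}/\Theta$, where $\Theta=C$ in case (b) and $\Theta=\exp(L^{o(1)})$ in case (a).

Case (b) is (4.13). In case (a), $\omega_{A^\dagger}>e^{-L}$ implies $j:=j^\dagger\le CL$. Lemma 4.6, (4.14) and the lower bound on the norms at low levels give
$$S_{A^\dagger}\ge cK_j^{-1}2^{-js},\qquad\Gamma_{A^\dagger}+V_{A^\dagger}\le CK_j^C2^{-js}.$$
By (4.11) and (2.3), $\delta\ge\omega_{A^\dagger}\exp(-CK_j^{C})$. Since $K_j\le L^{o(1)}$, the claim follows.

*Step 4: counting.* While $\mathrm{Reg}>e^{-L}$, the selected leaf satisfies
$$e^{-2L}\le\mathrm{Reg}/\Theta\le\Psi(CV_A-\Gamma_A,\ CV_A).$$
By (2.3) and (4.14), its level is at most $CL$, and
$$\mathrm{Reg}\le C\Theta V_A,\qquad\Gamma_A\le C\sqrt L\,V_A.$$
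Therefore
$$\Delta_A\le L^{o(1)}\big(\Theta+\sqrt L\big)(\omega_A+2^{-js}).$$
Each such cube is selected at most $CK_j^d\le L^{o(1)}$ times. By Corollary 4.7, the number of EI steps taken while $\mathrm{Reg}>e^{-L}$ is at most $\exp(L^{o(1)})$ in case (a), and at most
$$L^{o(1)}\big(L^{1+d/(2s)}+L^{d/(2s_0)}\big)=L^{1/\gamma+o(1)}$$
in case (b). At least $N/2$ EI steps are available, so (a) and (b) follow.

*Step 5: proof of (c).* Put $L=N^{\gamma_*+\eta}$ and suppose that $\mathrm{Reg}_N\le e^{-L}$. By Lemma 4.8, outside an event of vanishing probability, some cube of side $e^{-L}$ contains $2^d+1$ distinct evaluated points. We show that on our fixed path this is impossible for large $N$.

Some leaf has two data points within distance $2^{-L/2}$. This is clear if some leaf has level at least $L/2$. Otherwise the small cube meets at most $2^d$ leaves, and the pigeonhole principle applies. The later of the two points is not an initial point, so by Step 2 it was selected in a leaf of level at least $L/3$. At that moment $\delta\le e^{-c_2L}$ for some $c_2>0$, by (4.11) and (4.14). Consider the partition at that moment.

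Put $J=\lfloor c_2L/4\rfloor$. By (4.13), $j^\dagger>2J$. Choose $l$ with $2^{ls}\asymp\sqrt L/\log^2L$. For $j\in[J,2J]$, let $Q$ be the cube of level $j-l$ containing $x^\dagger$. It is a union of leaves, and Lemma 4.6 gives $\Delta\le C2^{-js}\sqrt L/\log L$ on $Q$.

If a leaf in $Q$ had level at most $j$, then (4.11), (4.12) and (2.3) would give $\delta\ge2^{-js}e^{-o(L)}>e^{-c_2L}$. Hence all $2^{ld}$ level-$j$ cubes in $Q$ have been split. This holds for each $j\in[J,2J]$, so there are at least $J2^{ld}=L^{1/\gamma_*-o(1)}$ leaves.

Every leaf contains an evaluated point, and a point lies in at most $2^d$ leaves. Thus $N\ge L^{1/\gamma_*-o(1)}$, contradicting the choice of $L$. ∎

Parts (b) and (c) match when $s_0\ge sd/(2s+d)$. The exponent is then determined by the smoothness at the maximizer, and rougher behavior elsewhere does not change it. For conservative $p$, Step 2 also shows that unconstrained EI produces quasi-uniform data in every leaf. This is the property that [10] takes as a hypothesis.

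## 5. Illustration

The synthetic benchmarks of [10] are realizations of
$$f=\tilde w_1g_1+\tilde w_2g_2+\tilde w_3g_3\qquad\text{on }[0,1]^2,$$
where the weights are smooth and positive and the $g_i$ are independent Matérn fields of smoothness $\frac12,\frac32,\frac52$. The kernel has $\nu=\frac52$. Conditionally on $g_2$ and $g_3$, Assumption 4.1 holds with $U=\mathcal X$ and $s=s_0=\frac12$.

Suppose that about a tenth of the budget is spent on the initial grid. The theorems give the following rates in probability.

- With ML scales on one cell, four cells or any fixed dyadic grid of cells, the regret lies between $N^{-7/16-o(1)}$ and $N^{-1/4+o(1)}$.
- With ML scales, $\chi>0$ and $D=\infty$, the regret is smaller than every power of $N$.
- With Bull's scales and unconstrained EI, removing the depth bound changes the regret from $N^{-1/4+o(1)}$ to $\exp(-N^{1/3+o(1)})$.

The same conclusions hold for the stationary objective $f=g_1$. These statements are asymptotic, and we make no claim about the budgets used in the experiments of [10].

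## 6. Conclusions

For rough Gaussian objectives and an overly smooth kernel, the depth of the dyadic partition decides the order of convergence of EI with estimated scales. With an initial grid proportional to the budget, bounded depth gives only polynomial regret. Unbounded depth gives superpolynomial regret without knowledge of the smoothness, provided that the scale estimate is conservative or a minimum distance is imposed. The gain does not require a spatially inhomogeneous objective, because the varying resolution of the design already calls for local scales.

Several questions remain open. For maximum likelihood, we have not determined the exact exponent at bounded depth, nor proved a stretched-exponential rate at unbounded depth. Theorem 4.9 does not cover small initial designs. Our analysis also leaves out objectives with $s\ge1$, a posterior mean shared by all cells, and the median and scale-ratio splitting rule of [10].

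## References

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[2] J.-A. M. Assael, Z. Wang, B. Shahriari and N. de Freitas, *Heteroscedastic treed Bayesian optimisation*, arXiv:1410.7172, 2014.

[3] N. Aronszajn, *Theory of reproducing kernels*, Trans. Amer. Math. Soc., 68 (1950).

[4] P. L. Bartlett, V. Gabillon and M. Valko, *A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption*, ALT, 2019.

[5] R. Bauerschmidt, *A simple method for finite range decomposition of quadratic forms and Gaussian fields*, Probab. Theory Related Fields, 157 (2013).

[6] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006).

[7] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res., 12 (2011).

[8] J. M. Calvin, M. Hefter and A. Herzwurm, *Adaptive approximation of the minimum of Brownian motion*, J. Complexity, 39 (2017).

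[9] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).

[10] O. Dondjio and T. Karvonen, *Bayesian optimization for inhomogeneous functions via locally adaptive kernels*, arXiv:2611.30653, 2026.

[11] T. Dupont and R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp., 34 (1980).

[12] R. B. Gramacy and H. K. H. Lee, *Bayesian treed Gaussian process models with an application to computer modeling*, J. Amer. Statist. Assoc., 103 (2008).

[13] J.-B. Grill, M. Valko and R. Munos, *Optimistic optimization of a Brownian*, NeurIPS, 2018.

[14] D. R. Jones, M. Schonlau and W. J. Welch, *Efficient global optimization of expensive black-box functions*, J. Global Optim., 13 (1998).

[15] T. Karvonen and F. Bachoc, *Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification*, arXiv:2110.02810.

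[16] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä, *Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions*, SIAM/ASA J. Uncertain. Quantif., 8 (2020).

[17] R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, NeurIPS, 2011.

[18] R. G. Regis and C. A. Shoemaker, *Constrained global optimization of expensive black box functions using radial basis functions*, J. Global Optim., 31 (2005).

[19] Ya. D. Sergeyev, *An information global optimization algorithm with local tuning*, SIAM J. Optim., 5 (1995).

[20] H. Tran-The, S. Gupta, S. Rana and S. Venkatesh, *Regret bounds for expected improvement algorithms in Gaussian process bandit optimization*, arXiv:2203.07875, 2022.

[21] E. Vazquez and S. Petit, preprint on simple regret rates for fixed-prior expected improvement, 2026; reference [37] of [10].

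[22] H. Wang, *Convergence rates of GP-UCB with estimated covariance parameters*, arXiv:2612.01049, 2026.

[23] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[24] G. Wynne, F.-X. Briol and M. Girolami, *Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness*, J. Mach. Learn. Res., 22 (2021).
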